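# The Price of Partial Completeness in Mining Quantitative Association Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Srikant and Agrawal call a set of itemsets *K-complete* if it approximates every frequent itemset, together with all of its subsets, by a generalization with at most K times the support. We study how many itemsets this guarantee requires and how fast it can be obtained.

For fixed minimum support $s$ and level $K>1$ with $s(2K-1)<1$, we show that the smallest K-complete set over $n$ quantitative attributes has worst-case size $n^{(1+o(1))n}$. This is roughly the square root of what equi-depth partitioning produces. If the clause about subsets is dropped, the guarantee for rules survives and the size falls to $2^{O(n)}$. We call the resulting sets *K-covers*.

We then show that covers can be mined at a cost governed by the best answer for the table at hand. For bounded K and fixed $\gamma>0$, a randomized algorithm runs in time polynomial in the size of the table, in $1/(K-1)$, and in the size OPT of the smallest K-cover. It returns a $K^{1+\gamma}$-cover, and a $K^{3+2\gamma}$-cover whose size is within a logarithmic factor of OPT. The exponent depends on neither the number of attributes nor the minimum support. Finally, the corresponding task is NP-hard if representatives need only be similar to the itemsets they represent.

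## 1 Introduction

An association rule [AIS93] says that records with one property tend to have another. Srikant and Agrawal [SA96] allowed these properties to involve ranges of numeric attributes, as in

$$\langle\text{Income: 40..65}\rangle \text{ and } \langle\text{Tenure: 3..8}\rangle \Rightarrow \langle\text{Balance: 0..2}\rangle .$$

Every small change in an endpoint gives another rule, so listing all rules is neither feasible nor useful. Their remedy was *partial completeness*: each frequent itemset should be represented by a generalization with at most K times its support. They achieved it by cutting each of the $n$ quantitative attributes into $2n/(s(K-1))$ equi-depth intervals, where $s$ is the minimum support, and mining all combinations of intervals.

### 1.1 What Partitioning Leaves Open

That method still produces many near-duplicate rules and can take very long. In [SA96] these difficulties are named "ManyRules" and "ExecTime". They raise two questions about partial completeness itself, apart from any particular method.

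- **How many?** How small can a partially complete set of itemsets be?
- **How fast?** Can one be mined in time polynomial in the size of the smallest one, without first generating the itemsets it replaces?

**Example.** Suppose that $n$ attributes measure the same quantity on $N$ records, without ties. Suppose also that the ranks of a record in any two attributes differ by at most $\Delta\le (K-1)sN/2$. Given a frequent itemset, keep only its tightest lower bound and its tightest upper bound, measured in ranks. This admits at most $2\Delta$ new records. So $(nN)^2$ itemsets suffice to represent all frequent itemsets within a factor K.

Yet for fixed $s<1$ and K, and large $N$, equi-depth partitioning yields $n^{(2+o(1))n}$ frequent itemsets even when $\Delta=0$. Merging itemsets with the same supporting records does not remove the exponential growth either. If each attribute has a different lowest record, there can be $2^n$ frequent sets of records.

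### 1.2 Our Approach

We answer the first question in Section 3. For fixed $s$ and $K>1$ with $s(2K-1)<1$, the worst-case size of the smallest K-complete set is $n^{(1+o(1))n}$. The upper bound comes from a dichotomy. Either an endpoint can be rounded to one of about $\sqrt n$ positions, or it belongs to one of about $\sqrt n$ groups within which endpoints are cheap to describe. The lower bound uses dense graphs that split into few induced matchings.

The growth beyond $2^{O(n)}$ is caused by one clause of the definition, which asks a single generalization to serve all subsets of an itemset at once. A *cover* omits this clause and still approximates the support and confidence of every rule.

Sections 4 and 5 answer the second question for covers, with bounded K and a small loss in the level. The algorithm alternates between *peeling*, which specializes the current itemsets by random cuts, and *merging*, which removes redundant ones. The key fact is that the mere existence of a small cover forces a computable distribution on cuts to make progress towards every frequent itemset.

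Section 6 shows that it matters that [SA96] measured closeness through generalizations. With Jaccard similarity instead, the task is NP-hard even when a constant number of representatives suffices.

### 1.3 Related Work

Apriori [AS94] runs in time polynomial in the table and the number of all frequent itemsets. Optimized rules [FMMT96] seek a best range for a given rule template. Closed interval patterns and their generators [KKN11] avoid partitioning, but they are exact representations and can be very numerous. Maximal boxes containing few records can be listed in incremental quasi-polynomial time [BEG+03]. Maximal frequent itemsets cannot be listed in output-polynomial time unless P = NP [BGKM03].

Approximate representations of Boolean itemsets include free-sets [BBR03], condensed bases [PDZH04] and the representative patterns of Xin et al. [XHYC05]. The last is closest to our algorithm. Their RPglobal method uses greedy set cover to come within a logarithmic factor of the optimum, but it starts from the mined frequent patterns. Their faster RPlocal method gives up that bound. We use the same greedy step, applied only to sets whose size is already polynomial in the optimum and the input.

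Geometrically, a cover is the outer half of a bracketing of boxes. Bracketings have been studied closely for Lebesgue measure [Thi01, Gne08, Suz26], and containers have been studied for general set systems [DGM22]. Lemma 2 adapts the coordinate-by-coordinate constructions of that literature, and we claim little novelty for it. Those works do not treat all projections at once, and they do not compete with the optimum for a given table.

We borrow several other ideas. Peeling a box by small cuts comes from [FF99], and controlling a population of random walks from [AV94]. Lemma 3 uses isolation by random sampling [VV86]. Lemma 4 is a first-moment argument of the kind behind expectation thresholds [KK07]. Induced matchings are a standard tool for lower bounds (see, e.g., [GKK12]), and we use the graphs of Alon, Moitra and Sudakov [AMS12].

## 2 Problem Statement and Decomposition

Let the table have $N$ records, and let $\mu(W)=|W|/N$ for a set $W$ of records.

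We treat all attributes uniformly as *chains*. Chain $j$ is a sequence $H_{j,0}\supseteq H_{j,1}\supseteq\cdots$ of nonempty sets of records, where $H_{j,0}$ is the whole table.

- A quantitative attribute with values $v_0<\dots<v_h$ gives two chains, $\{\text{value}\ge v_t\}$ and $\{\text{value}\le v_{h-t}\}$, for $t=0,\dots,h$.
- A categorical attribute gives one chain for each value $v$, with $H_{j,1}=\{\text{value}=v\}$.

Let $d$ be the number of chains.

An *itemset* is a vector $X=(X_1,\dots,X_d)$ of positions, one in each chain. It is supported by the records $R(X)=\bigcap_j H_{j,X_j}$, and its *support* is $\sigma(X)=\mu(R(X))$. It is *frequent* if $\sigma(X)\ge s$. We may assume $1/N\le s\le1$.

We call $Y$ a *generalization* of $X$, written $Y\le X$, if $Y_j\le X_j$ for all $j$. The conjunction $X\vee Y$ is the coordinatewise maximum. For a set $A$ of chains or attributes, $X|_A$ is obtained by setting all coordinates outside $A$ to zero.

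**Definition.** Let $K>1$.

- A set $\mathcal P$ of frequent itemsets is a *K-cover* if for every frequent $X$ there is $\hat X\in\mathcal P$ with $\hat X\le X$ and $\sigma(\hat X)\le K\sigma(X)$.
- It is *K-complete* [SA96] if it is closed under restriction to sets of attributes, and $\hat X$ can be chosen so that $\sigma(\hat X|_A)\le K\sigma(X|_A)$ for every set $A$ of attributes.

We write OPT for the size of a smallest K-cover. No K-complete set is smaller than OPT.

In [SA96] an attribute with its full range is distinguished from an absent attribute. This multiplies the size of a K-complete set by at most $2^n$, which does not affect Theorem 1. As in their definition of completeness, we impose no maximum support and no limit on the length of an itemset.

Covers give the guarantee on rules for which K-completeness was introduced (compare Lemma 1 of [SA96]).

**Lemma 1.** *Let $\mathcal P$ be a K-cover and let $X\Rightarrow Y$ be a rule with minimum support. Two members of $\mathcal P$ yield a rule $\hat X\Rightarrow\hat Y$, with $\hat X\le X$ and $\hat Y\le Y$, whose support and confidence are within a factor K of those of $X\Rightarrow Y$.*

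**Proof:** Let $C$ and $C'$ represent $X$ and $X\vee Y$. Let $A$ and $B$ be the attributes of $X$ and $Y$. Put $\hat X=C\vee C'|_A$ and $\hat Y=C'|_B$. Then $C\le\hat X\le X$ and $C'\le \hat X\vee\hat Y\le X\vee Y$. So both $\sigma(\hat X)/\sigma(X)$ and $\sigma(\hat X\vee\hat Y)/\sigma(X\vee Y)$ lie in $[1,K]$. The ratio of the confidences is their quotient. □

We can now state the main results.

**Theorem 1.** *Fix $s>0$ and $K>1$, and let $\varepsilon=\min\{1,(K-1)s\}$. Consider tables with $n$ attributes, all quantitative.*

*(a) Every table has a K-cover of size at most $(e(1+1/\varepsilon))^{2n}$.*

*(b) Every table has a K-complete set of size at most $\big(c\,n\log^{14}(4n/\varepsilon)/\varepsilon^4\big)^n$, where $c$ is an absolute constant.*

*(c) If $s(2K-1)<1$, there are tables in which every K-complete set has at least $n^{(1-o(1))n}$ itemsets.*

For the running time, put $I=dNK/(K-1)$. We count each operation on real numbers, including exponentials, logarithms and random draws, as one step.

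**Theorem 2.** *Fix $K_0>1$ and $0<\gamma\le1$. There is a randomized algorithm that takes any table, any $s$ and any $K\in(1,K_0]$. With probability at least $1-2^{-N}$, it stops after $(I\cdot\mathrm{OPT})^{O(1)}$ steps and returns*

*(a) a $K^{1+\gamma}$-cover, and*

*(b) a $K^{3+2\gamma}$-cover of size $O(\mathrm{OPT}\cdot\log(I\cdot\mathrm{OPT}))$.*

*The algorithm is not told OPT. The implied constants depend only on $K_0$ and $\gamma$.*

### 2.1 Problem Decomposition

The algorithm descends through levels of support, where Apriori ascends through lengths of itemsets. It keeps a set that is accurate for all itemsets with support above a threshold $\tau$, and repeats three steps.

1. Merge the set down to nearly OPT itemsets, losing some accuracy (Section 5.1).
2. Lower $\tau$.
3. Peel the surviving itemsets until full accuracy is restored at the new threshold (Section 4).

Because Step 3 restores full accuracy, errors do not accumulate from one round to the next.

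## 3 The Size of Partially Complete Sets

We first give a rounding procedure in which the grid for each chain depends on the earlier choices. We then prove the upper and lower bounds for K-complete sets. Throughout this section $d=2n$.

### 3.1 Sequential Rounding

Take an itemset $X$, a set $G$ of chains and a unit $\omega>0$. Start with $W$ equal to the whole table. For each $j\in G$ in increasing order:

1. Put $k_j=\lfloor\mu(W\setminus H_{j,X_j})/\omega\rfloor$.
2. Let $Z_j$ be the least $t$ with $\mu(W\setminus H_{j,t})\ge k_j\omega$.
3. Replace $W$ by $W\cap H_{j,Z_j}$.

**Lemma 2.** *The positions $Z_j$ are determined by $G$, $\omega$ and the integers $k_j$. They satisfy $Z_j\le X_j$, and $\sum_j k_j\le1/\omega$. At the start of the turn of chain $j$,*

$$\mu\big((W\cap H_{j,Z_j})\setminus H_{j,X_j}\big)<\omega. \tag{1}$$

**Proof:** Steps 2 and 3 do not use $X$. The position $t=X_j$ satisfies the inequality in Step 2, so $Z_j\le X_j$. The sets removed from $W$ are disjoint, and the one removed by chain $j$ has measure at least $k_j\omega$. Finally, the left side of (1) equals $\mu(W\setminus H_{j,X_j})-\mu(W\setminus H_{j,Z_j})<(k_j+1)\omega-k_j\omega$. □

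We will use the following count twice. The number of vectors of $d$ nonnegative integers with sum at most $d/x$ is

$$\binom{d+\lfloor d/x\rfloor}{d}\le\big(e(1+1/x)\big)^d. \tag{2}$$

**Proof of Theorem 1(a):** Round each frequent $X$ using all chains and $\omega=\varepsilon/d$. Every record of $R(Z)\setminus R(X)$ lies in one of the $d$ sets in (1). Hence $\sigma(Z)\le\sigma(X)+\varepsilon\le K\sigma(X)$. By (2), at most $(e(1+1/\varepsilon))^d$ itemsets $Z$ arise. □

### 3.2 The Upper Bound

Sequential rounding does not give a K-complete set. It may ignore a chain that is redundant in $X$ but essential in a subset of $X$. To account for all subsets, define for $Y\le X$

$$\operatorname{gap}(Y,X)=\max_S\big(\sigma(Y|_S)-\sigma(X|_S)\big),$$

where $S$ ranges over sets of chains. For $Z\le Y\le X$ we have $\operatorname{gap}(Z,X)\le\operatorname{gap}(Z,Y)+\operatorname{gap}(Y,X)$.

Put

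$$a=\lceil\tfrac12\log_2 d\rceil,\qquad b=\lceil\log_2(2d/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{2b},\qquad \xi=\frac{\eta}{8b^2}.$$

The next lemma says that a large gap is witnessed by a group of chains, each of which is solely responsible for a fair share of it.

**Lemma 3.** *Let $Y'\le Y$ and $\operatorname{gap}(Y',Y)>\eta$. There is a nonempty set $G$ of chains such that, for every $j\in G$, the set*

$$P_j=(H_{j,Y'_j}\setminus H_{j,Y_j})\cap\bigcap_{j'\in G\setminus\{j\}}H_{j',Y_{j'}}$$

*has measure at least $\xi/|G|$.*

**Proof:** Let $S$ attain the gap, and let $E=R(Y'|_S)\setminus R(Y|_S)$, so that $\mu(E)>\eta$. For $x\in E$, the set $V(x)=\{j\in S:x\notin H_{j,Y_j}\}$ is nonempty.

Choose $k$ uniformly from $\{1,\dots,b\}$. Form $S'$ by keeping each member of $S$ independently with probability $p=2^{-k}$. For one value of $k$ we have $1/4<p|V(x)|\le1/2$. For that value, exactly one member of $V(x)$ is kept with probability at least $p|V(x)|(1-p|V(x)|)\ge1/8$.

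Hence, for some $S'$, the records $x\in E$ with $|V(x)\cap S'|=1$ have measure at least $\eta/(8b)$. Let $m_j$ be the measure of those with $V(x)\cap S'=\{j\}$.

Sort the numbers $m_j$ in decreasing order. Since $1+\frac12+\dots+\frac1d\le b$, there is a $g$ for which the $g$-th number is at least $\xi/g$. Let $G$ consist of the first $g$ chains. The records counted by $m_j$ all belong to $P_j$. □

**Proof of Theorem 1(b):** Divide the positions $t$ of chain $j$ into *level-$i$ cells* according to the value of $\lfloor2^i(1-\mu(H_{j,t}))\rfloor$. There are at most $2^i$ such cells. Each is an interval, and each level-$(i-1)$ cell is the union of at most two level-$i$ cells.

Let $X^{(i)}$ be obtained from $X$ by moving every coordinate to the first position of its level-$i$ cell. This increases the measure of each $H_{j,X_j}$ by less than $2^{-i}$.

*Coarsening.* Given a frequent $X$, start with $Y=X^{(b)}$ and call all chains *active*. At this point $\operatorname{gap}(Y,X)\le d2^{-b}\le\varepsilon/2$. For $i=b,b-1,\dots,a+1$, do the following.

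1. Let $Y'$ agree with $X^{(i-1)}$ on active chains and with $Y$ on the others.
2. If $\operatorname{gap}(Y',Y)>\eta$, take a group $G$ from Lemma 3. Its chains are active, because $Y'_j<Y_j$ for them. Make them inactive and return to Step 1.
3. Otherwise replace $Y$ by $Y'$ and go on to the next $i$.

The final $Y$ satisfies $Y\le X$ and $\operatorname{gap}(Y,X)\le\varepsilon/2+b\eta=\varepsilon$. It remains to count the itemsets $Y$ that can arise.

*There are few groups.* Suppose $G$ is chosen at level $i$. For $j\in G$ we have $\xi/|G|\le\mu(P_j)<2^{-(i-1)}\le d^{-1/2}$. So $|G|>\xi\sqrt d$. The groups are disjoint, so there are at most $\sqrt d/\xi$ of them.

*A group is cheap to describe.* Apply sequential rounding to $Y$ on the chains of $G$, with $\omega=\xi/|G|$. At the turn of $j$, the set $W$ contains $P_j$. If $Z_j\le Y'_j$, then $P_j$ would be contained in the set in (1), which is impossible because $\mu(P_j)\ge\omega$. Therefore

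$$Y'_j<Z_j\le Y_j .$$

So $Z_j$ lies in the level-$(i-1)$ cell that contains $Y'_j$ and $Y_j$. Moreover, $Y_j$ is the first position of the second level-$i$ cell inside that cell. Thus $Z_j$ and $i$ determine $Y_j$. By Lemma 2, all coordinates of $Y$ in $G$ are determined by $G$, $i$, and integers $k_j$ with sum at most $|G|/\xi$. These coordinates never change again.

*Counting.* Label each chain that remains active with its level-$a$ cell, and put $k_j=0$ for it. Label each other chain with the number and the level of its group. A chain has at most $2\sqrt d+b\sqrt d/\xi$ possible labels. The labels and the vector $(k_j)$, whose sum is at most $d/\xi$, determine $Y$. By (2), the number of possible $Y$ is at most

$$\Big(\frac{3b\sqrt d}{\xi}\cdot\frac{2e}{\xi}\Big)^d=\Big(O\big(b^7\sqrt d/\varepsilon^2\big)\Big)^d.$$

Let $\mathcal P$ consist of these $Y$ and their restrictions to sets of attributes, which costs a further factor $2^n$. All of them are frequent. For every set $A$ of attributes, $\sigma(X|_A)\ge s$, and so $\sigma(Y|_A)\le\sigma(X|_A)+\varepsilon\le K\sigma(X|_A)$. Hence $\mathcal P$ is K-complete. □

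### 3.3 The Lower Bound

A matching in a graph is *induced* if no other edge of the graph joins two of its vertices. We use the following result.

**Fact 1** ([AMS12], Theorem 2.6, with its parameter $C$ fixed). *For every $\zeta>0$ there is an infinite increasing sequence of integers $v$, with bounded ratios between consecutive terms, that has the following property. Some graph on $v$ vertices misses only $o(v^2)$ edges, and its edge set is the disjoint union of at most $v^{1+\zeta}$ induced matchings.*

We build a table in which about $\sqrt n$ positions of each chain matter, and in which rounding more than a small fraction of the chains is exposed by some subset of attributes.

**Proof of Theorem 1(c):** Fix a small $\zeta>0$, and a rational $s'\ge s$ with $(1+s')/2>Ks'$. Choose a large integer $w$, and then a small $\zeta'>0$, so that

$$s'+\frac{1-s'}2(1-\zeta')^w>K\big(s'+(1-\zeta)^w\big). \tag{3}$$

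Take a graph from Fact 1 with vertex set $V$ of size $v=\Theta(n^{1/2-\zeta})$. Put $m=\lfloor v^{1-2\zeta}\rfloor$. Cut its matchings into *pieces* of exactly $m$ edges. This leaves out at most $v^{1+\zeta}m=o(v^2)$ edges, so the pieces contain $h=(\frac12-o(1))v^2$ edges in total.

List each piece in any order and orientation as $(y_1,z_1),\dots,(y_m,z_m)$. Because the matchings are induced, $y_{t'}$ is not adjacent to $z_t$ when $t'<t$.

*Attributes.* There are $r=\lfloor(n-2)/h\rfloor$ *blocks*. Each block has $m$ attributes for every piece, hence $h$ attributes. There are also two *indicator* attributes. Any remaining attributes are constant.

*Records.* A fraction $s'$ of the records form the *core* and are zero in every attribute. The others are divided equally into *left* and *right* records. Each side consists of equally many copies of every tuple in $V^w$. One indicator is 1 exactly on the left records, and the other is 1 exactly on the right records.

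Consider an attribute belonging to the piece $(y_1,z_1),\dots,(y_m,z_m)$. If $t$ is the least index such that $y_t$ occurs in a tuple, its right copies have value $m+1-t$ and its left copies have value $-(m+1-t)$. If there is no such index, the value is 0.

Each such attribute has a *right chain*, formed by its upper bounds, and a *left chain*, formed by its lower bounds. For $t\le m$, position $t$ of the right chain removes exactly the right records that contain one of $y_1,\dots,y_t$. The left chain behaves symmetrically. There are $D=2rh=(2-o(1))n$ of these chains.

*Test itemsets.* A *test itemset* requires both indicators to be 0. For every block, side and piece, it assigns the positions $1,\dots,m$ bijectively to the $m$ chains concerned. The core supports every test itemset, so all of them are frequent. Their number is $(m!)^{D/m}\ge(m/e)^D$.

Given a test itemset, associate a chain at position $t$ with the edge $(y_t,z_t)$ of its piece. Within one block and one side, this is a bijection between the chains and the $h$ edges.

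*Representatives are nearly exact.* Let $\hat X$ represent a test itemset $X$ in a K-complete set. Call chain $j$ *loose* if $\hat X_j<X_j$. Fix a block, a side (say the right), and a vertex $z$ with at least $(1-\zeta')v$ neighbors. We claim that fewer than $\zeta v$ loose chains of this block and side have an edge whose second endpoint is $z$.

Suppose otherwise. Let $A$ consist of the attributes of these chains together with the indicator of the left records. The first endpoints of their edges are distinct. So $X|_A$ is supported by no left record and by at most a fraction $(1-\zeta)^w$ of the right records. Hence

$$\sigma(X|_A)\le s'+(1-\zeta)^w.$$

In $\hat X$, each of these right chains has moved to a position before that of its edge. It therefore removes only tuples containing a non-neighbor of $z$. The left chains and the left indicator remove no right record and no core record. Hence

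$$\sigma(\hat X|_A)\ge s'+\frac{1-s'}{2}(1-\zeta')^w.$$

By (3), this contradicts K-completeness and proves the claim.

All but $o(v)$ vertices have at least $(1-\zeta')v$ neighbors. So, for large $n$, each block and side has at most $\zeta v^2+o(v^2)\le3\zeta h$ loose chains. There are at most $3\zeta D$ loose chains altogether.

*Counting.* A test itemset is determined by its representative, the set of loose chains, and its positions on those chains. So one itemset represents at most $2^Dm^{3\zeta D}$ test itemsets. A K-complete set therefore has at least

$$\big(m^{1-3\zeta}/(2e)\big)^D=n^{(1-O(\zeta))n}$$

members, for all large $n$. Since $\zeta$ is arbitrary, the result follows. □

## 4 Peeling

We now turn to Theorem 2 and allow arbitrary tables. Suppose that we hold an itemset $C$ and want to move towards an unknown frequent specialization $X$. There may be very many cuts that each remove only a few records, and guessing among them is hopeless.

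We resolve this by setting aside the records that are easily removed by an accumulation of small cuts. If a small cover exists, there cannot be many such records. Each other record is removed by few cuts, in a weighted sense, so it tells us which cut to try.

Put

$$L=K^{1+\gamma},\qquad \kappa=1-\frac1K,\qquad \delta=\frac14\Big(\frac1K-\frac1L\Big),\qquad \theta=\frac{\delta}{\kappa+4\delta}.$$

Thus $1-1/L=\kappa+4\delta$. Let $\Lambda=8K_0^2/\gamma$. From $4\delta\ge\gamma\ln K/L$ and $1-1/L\le\ln L$ we get

$$\frac1\theta\le\frac{\ln L}{\delta}\le\Lambda. \tag{4}$$

We also use a parameter $M\ge2dN$, which serves as a guess for $\mathrm{OPT}/\delta$.

### 4.1 Small Covers Imply Little Noise

Call $C$ *open* if $\sigma(C)>Ls$. The following definitions are relative to an open itemset $C$.

A *cut* is a pair $f=(j,t)$. The itemset $C+f$ is obtained by raising $C_j$ to $\max(C_j,t)$. The *loss* of an itemset $Y\ge C$ is $\ell(Y)=1-\sigma(Y)/\sigma(C)$, and the loss of a cut is $\ell(f)=\ell(C+f)$. A cut is *small* if $\ell(f)\le\delta$, and *large* otherwise. Its *weight* is

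$$p(f)=\begin{cases}M^{-\ell(f)/\delta}&\text{if } f\text{ is small,}\\0&\text{if } f\text{ is large.}\end{cases}$$

For $x\in R(C)$, let $f_j(x)$ be the first cut of chain $j$ that removes $x$, and let $p_j(x)$ be its weight. If there is no such cut, put $p_j(x)=0$. The *noise* of $x$ is

$$\pi(x)=1-\prod_j\big(1-p_j(x)\big).$$

Call $C$ *quiet* if the average of $\pi(x)$ over $R(C)$ is at most $\kappa+2\delta$. This can be tested in polynomial time.

**Lemma 4.** *If $M\ge\mathrm{OPT}/\delta$, then every open itemset is quiet.*

**Proof:** Draw independent uniform numbers $U_j\in(0,1]$. Let $Q_j$ be the largest $t$ with $p(j,t)\ge U_j$. Weights do not increase along a chain, and $p(j,C_j)=1$. So $Q\ge C$, every cut $(j,Q_j)$ is small, and $\Pr[Q_j\ge t]=p(j,t)$.

A record $x\in R(C)$ is removed by $Q$ with probability $\pi(x)$. The average noise is therefore $\mathbb E\,\ell(Q)$.

Suppose $\ell(Q)\ge\kappa+\delta$. Apply the cuts $(j,Q_j)$ to $C$ one at a time, and let $Q'$ be the first itemset reached whose loss is at least $\kappa+\delta$. Its loss is less than $\kappa+2\delta$. So $\sigma(Q')>\sigma(C)/L>s$, and $Q'$ is frequent. A fixed smallest K-cover then contains some $T\le Q'\le Q$ with

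$$\sigma(T)\le K(1/K-\delta)\,\sigma(C)\le(1-\delta)\,\sigma(C).$$

Now fix any $T$ with $\sigma(T)\le(1-\delta)\sigma(C)$. Then $\sum_j\ell(j,T_j)\ge\ell(C\vee T)\ge\delta$, and so

$$\Pr[T\le Q]=\prod_jp(j,T_j)\le1/M.$$

A union bound over the cover gives $\Pr[\ell(Q)\ge\kappa+\delta]\le\mathrm{OPT}/M\le\delta$. Hence $\mathbb E\,\ell(Q)\le\kappa+2\delta$. □

### 4.2 The Random Walk

Call $x\in R(C)$ *informative* if $\pi(x)<1-\theta$. Let $\Psi$ be the sum of $p_j(x)$ over all informative $x$ and all $j$.

A *walk* proceeds as follows from its current itemset $C$. If $C$ is not open, it stops. If $C$ is open but not quiet, it *rejects* $M$. Otherwise it makes one of two moves, each with probability $1/2$:

- Apply a large cut, chosen uniformly at random.
- Choose a pair $(x,j)$, with $x$ informative, with probability $p_j(x)/\Psi$, and apply $f_j(x)$.

If the selected move has nothing to choose from, the walk stops. Losses and weights are recomputed after each move. Every move removes a record, so there are at most $N$ moves.

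Put

$$\beta=\frac{\ln M}{\delta},\qquad \alpha=\beta\Big(1+\frac{\ln(2/\theta^2)}{\theta}\Big).$$

Fix a frequent $X$ and a number $u\ge\sigma(X)$. Define the potential

$$\Phi(Y)=\begin{cases}\max(\sigma(Y),u)^{-\alpha}&\text{if }Y\le X,\\0&\text{otherwise.}\end{cases}$$

A move with nothing to choose from is given potential 0. The next lemma shows that the gain from a correct cut pays for the improbability of choosing it.

**Lemma 5.** *Let $C\le X$ be open and quiet, with $\sigma(C)>Lu$. The expected potential after one move from $C$ is at least $\Phi(C)$.*

**Proof:** Note that $u<\sigma(C)/L\le(1-\delta)\sigma(C)$.

Suppose first that some cut $(j,X_j)$ is large. There are at most $dN$ large cuts, so this one is chosen with probability at least $1/(2dN)\ge1/M$. It multiplies the potential by at least $(1-\delta)^{-\alpha}\ge e^{\beta\delta}=M$. This settles the case.

Now suppose that all cuts $(j,X_j)$ are small. By Markov's inequality, the fraction of $R(C)$ that is not informative is at most

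$$\frac{\kappa+2\delta}{1-\theta}=\frac{(\kappa+2\delta)(\kappa+4\delta)}{\kappa+3\delta}\le\kappa+3\delta.$$

Since $\ell(X)>\kappa+4\delta$, at least $\delta|R(C)|$ informative records lie outside $R(X)$.

Every informative $x$ satisfies

$$\sum_jp_j(x)\le-\ln(1-\pi(x))\le\frac{\pi(x)}{1-\pi(x)}\le\frac{\pi(x)}\theta.$$

Because $C$ is quiet, it follows that $\Psi\le(\kappa+4\delta)|R(C)|/\theta=\delta|R(C)|/\theta^2$.

Take an informative $x\notin R(X)$. Choose $j$ with $x\notin H_{j,X_j}$, and put $f=f_j(x)$. Then $f$ is small and $C+f\le X$. Also

$$e^{-\beta\ell(f)}=p_j(x)\le\pi(x)<e^{-\theta},$$

so $\beta\ell(f)>\theta$. Since $\sigma(C+f)\ge(1-\delta)\sigma(C)>u$, we obtain

$$\frac{\Phi(C+f)}{\Phi(C)}=(1-\ell(f))^{-\alpha}\ge e^{\alpha\ell(f)}\ge\frac{2}{\theta^2p_j(x)}.$$

The pair $(x,j)$ is chosen with probability $p_j(x)/(2\Psi)$. It therefore contributes at least $\Phi(C)/(\theta^2\Psi)\ge\Phi(C)/(\delta|R(C)|)$ to the expectation. Summing over these records proves the lemma. □

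**Lemma 6.** *Let $c_0=4\Lambda(1+\Lambda\ln(2\Lambda^2))$. Suppose $C\le X$ and $\sigma(C)\le L^4u$. With probability at least $M^{-c_0}$, a walk from $C$ either rejects $M$ or visits some $Y\le X$ with $\sigma(Y)\le Lu$.*

**Proof:** Call either outcome a success. On success, freeze the potential at its largest possible value, $u^{-\alpha}$. If the walk first stops or ceases to generalize $X$, freeze the potential at 0.

Until one of these happens, the current itemset generalizes $X$ and has support above $Lu\ge Ls$. It is therefore open, and it is quiet because the walk has not rejected. By Lemma 5, the expected potential never decreases.

The walk has bounded length, so $\Pr[\text{success}]\cdot u^{-\alpha}\ge\Phi(C)\ge(L^4u)^{-\alpha}$. Finally, $L^{4\alpha}\le M^{c_0}$ by (4). □

## 5 Algorithm

A single walk reaches itemsets whose support is smaller by a bounded factor. To reach the minimum support at polynomial cost, we must thin out the results between rounds.

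For a threshold $\tau$, write $\sigma_\tau(X)=\max(\sigma(X),\tau)$. For $\lambda\ge1$, a set of frequent itemsets is a *$(\lambda,\tau)$-cover* if every frequent $X$ has a generalization $C$ in it with $\sigma_\tau(C)\le\lambda\sigma_\tau(X)$. When $\tau\le s$, this is just a $\lambda$-cover.

### 5.1 Merging

Let $\mathcal F$ be an $(L,\tau)$-cover. For $C,Y\in\mathcal F$, say that $C$ *absorbs* $Y$ if $C\le Y$ and $\sigma_\tau(C)\le KL\,\sigma_\tau(Y)$. The procedure Merge$(\mathcal F,\tau)$ uses greedy set cover to select a subset $\mathcal G$ that absorbs every member of $\mathcal F$.

**Lemma 7.** *The set $\mathcal G$ is a $(KL^2,\tau)$-cover, and $|\mathcal G|\le\mathrm{OPT}\,(1+\ln|\mathcal F|)$.*

**Proof:** The first claim follows by composing the two inequalities that define covering and absorption.

For the second, take a smallest K-cover. Each member $T$ is frequent, so it has a generalization $C_T\in\mathcal F$ with $\sigma_\tau(C_T)\le L\sigma_\tau(T)$. Each $Y\in\mathcal F$ is frequent, so some member $T$ satisfies $T\le Y$ and $\sigma_\tau(T)\le K\sigma_\tau(Y)$. Then $C_T$ absorbs $Y$.

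Thus the set cover instance has a solution of size at most OPT. The greedy algorithm is within a factor $1+\ln|\mathcal F|$ of the optimum [Chv79]. □

### 5.2 The Complete Procedure

Let $J=1+\lceil\ln(1/s)/\ln L\rceil$. For a given $M$, put

$$B=\big\lceil M^{c_0}\ln\big(2^N(N+1)^dJM\big)\big\rceil.$$

Try $M=2dN,\,4dN,\,8dN,\dots$ in turn. Each attempt runs as follows.

1. Let $\mathcal F$ contain only the zero itemset, and let $\tau=1$.
2. While $\tau>s$:
   - Let $\mathcal G=\text{Merge}(\mathcal F,\tau)$, and then replace $\tau$ by $\tau/L$.
   - Run $B$ independent walks from each member of $\mathcal G$. If any walk rejects $M$, abandon the attempt.
   - Let $\mathcal F$ be the set of frequent itemsets visited, including the starting points.
3. Return $\mathcal F$ and Merge$(\mathcal F,\tau)$.

**Proof of Theorem 2:** We show that, with high probability, $\mathcal F$ is an $(L,\tau)$-cover whenever the loop condition is tested. This holds initially.

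Suppose it holds at the start of a round. By Lemma 7, and since $KL^3\le L^4$, the set $\mathcal G$ is an $(L^4,\tau)$-cover for the lowered $\tau$. Fix a frequent $X$ and put $u=\sigma_\tau(X)$. Some $C\in\mathcal G$ satisfies the hypothesis of Lemma 6. The probability that none of its $B$ walks succeeds is at most $\exp(-BM^{-c_0})$.

There are at most $(N+1)^d$ itemsets and at most $J$ rounds. So the probability that an attempt completes some round with an incorrect $\mathcal F$ is at most $2^{-N}/M$. Summed over all attempts, this is at most $2^{-N}$. Assume from now on that it does not happen.

An attempt that finishes returns an $L$-cover and a $KL^2$-cover. These are the levels $K^{1+\gamma}$ and $K^{3+2\gamma}$. By Lemma 4, no attempt with $M\ge\mathrm{OPT}/\delta$ is abandoned. So every attempt has $M\le\max(2dN,\,2\,\mathrm{OPT}/\delta)$.

In every round, Lemma 7 and $|\mathcal F|\le(N+1)^d$ give

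$$|\mathcal G|\le\mathrm{OPT}\,(1+d\ln(N+1)).$$

The next $\mathcal F$ has at most $(N+1)B|\mathcal G|$ members. By (4) and $\ln K\ge(K-1)/K$, both $1/\delta$ and $J$ are $O(I)$. Hence all sets, and the running time, are bounded by $(I\cdot\mathrm{OPT})^{O(1)}$. Applying Lemma 7 to the final $\mathcal F$ gives the size bound in (b). □

If an extra factor $2^{O(n)}$ in time is acceptable, we can have high accuracy and small size together, without randomness.

**Corollary 1.** *Fix $K>1$ and $\gamma>0$. For tables with $n$ attributes, all quantitative, a deterministic algorithm finds a $K^{1+2\gamma}$-cover of size $O(\mathrm{OPT}\cdot(n+\log(N\cdot\mathrm{OPT})))$ in time $2^{O(n)}(N\cdot\mathrm{OPT})^{O(1)}$.*

**Proof:** Run Steps 1–3 once with $L=K^\gamma$. Lemma 7 holds for this value too. Replace the walks from $C$ by the following enumeration.

Put $\rho=(L-1)/(KL^3)$. Treat $R(C)$ as a table, with the chains restricted to it. List every $Z$ that sequential rounding can produce there with $\omega=\rho/d$, and visit $C\vee Z$. By (2), there are $2^{O(n)}$ such $Z$.

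Suppose $C\le X$ and $\sigma(C)\le KL^3\sigma_\tau(X)$. As in the proof of Theorem 1(a), some $C\vee Z\le X$ has support at most $\sigma(X)+\rho\,\sigma(C)\le L\sigma_\tau(X)$. So $\mathcal F$ remains an $(L,\tau)$-cover. The bounds follow from Lemma 7 as before. □

Under the conventions of [SA96], a K-complete set for such a table has at least $2^n$ members, one for each set of attributes. So this running time is polynomial in $N$ and the size of the smallest K-complete set.

## 6 Similarity in Place of Generalization

The *Jaccard distance* between itemsets $X$ and $Y$ is $|R(X)\triangle R(Y)|/|R(X)\cup R(Y)|$. A set of itemsets is a *$\rho$-net* if every frequent itemset is within distance $\rho$ of one of its members.

A K-cover is a $(1-1/K)$-net, and it is natural to ask for an algorithm that competes with the smallest net. We show that no such algorithm exists under standard assumptions, even with an arbitrary constant-factor loss in the radius.

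**Theorem 3.** *For every $\rho\in(0,1/10]$ there is a constant $m$ with the following property. Given a Boolean table that has a $\rho$-net of size at most $m$ at minimum support $0.6$, it is NP-hard to find a $1/10$-net.*

We reduce from Label Cover. An instance is a bipartite graph with a set of allowed pairs of labels on each edge.

**Fact 2** [ALM+98, Raz98]. *For every $\eta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\eta$ of them.*

**Proof of Theorem 3:** Put $J=\lceil3/\rho\rceil\ge30$ and $D=2J^{2J}$. Take $\eta<1/(8D^5)$. Add unusable labels so that $q=|\Sigma|$ is a multiple of $J^{2J}$.

*Points.* There is one attribute for each triple $(uv,a,b)$ such that the pair $(a,b)$ is allowed on the edge $uv$.

- The *red points* are the edges. The triple hits the red point $uv$.
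- The *blue points* are the triples $(f,y,c)$, where $f$ is an edge, $y$ is an endpoint of $f$, and $c\in\Sigma$. The triple $(uv,a,b)$ hits all blue points of the forms $(f,u,a)$ and $(f,v,b)$.

For a set $S$ of attributes, let $r(S)$ and $b(S)$ be the fractions of red and blue points hit. Let $\Sigma_y$ be the set of labels that $S$ uses at vertex $y$. Then $2q\,b(S)$ is the average of $|\Sigma_u|+|\Sigma_v|$ over the edges $uv$.

*Records.* Half of the records form a core and have value 1 everywhere. For each $i=1,\dots,J$ there are two further layers. The red layer consists of all $J^{2i}$-tuples of red points. The blue layer consists of all $(q/J^{2i})$-tuples of blue points. A tuple has value 0 in an attribute exactly when the attribute hits one of its entries. Replicate the layers so that each forms $1/(4J)$ of the table. The table has polynomial size.

A frequent itemset must keep the core. It therefore amounts to requiring value 1 on some set $S$ of attributes. In a layer of $k$-tuples it keeps a fraction $(1-z)^k$, where $z$ is $r(S)$ or $b(S)$ according to the color.

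*There is a small net.* The fraction kept is at least $1-1/J$ if $kz\le1/J$, and at most $1/J$ if $kz\ge J$. At most one layer of each color has $kz$ strictly between these values. Classify the frequent itemsets by which of the three cases holds in each layer. There are at most $m=9^J$ classes.

Two itemsets in the same class differ on at most a fraction $\frac2J\cdot\frac12+\frac2{4J}=\frac3{2J}$ of the table. Both keep the core, so their distance is at most $3/J\le\rho$. One member from each class gives a $\rho$-net.

*A net decides the instance.* Call an itemset *separating* if it keeps the core, at most half of the red records, and at least half of the blue records. This is easy to test.

If some labeling satisfies all edges, its triples form a set $S$ with $r(S)=1$ and $b(S)=1/q$. This itemset keeps no red record and at least $9/10$ of the blue records, so it is frequent. An itemset within distance $1/10$ of it differs from it on at most a tenth of the table, and is therefore separating. So every $1/10$-net contains a separating itemset.

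Conversely, let $S$ be separating. Some red layer has $(1-r(S))^k\le1/2$, which gives $r(S)\ge1/D$. Some blue layer has $(1-b(S))^k\ge1/2$, which gives $b(S)\le D/q$.

By Markov's inequality, at most a fraction $1/(2D)$ of the edges have $|\Sigma_u|+|\Sigma_v|>4D^2$. So at least a fraction $1/(2D)$ of the edges are hit and have $|\Sigma_u||\Sigma_v|\le4D^4$. Give each vertex $y$ with $\Sigma_y\ne\emptyset$ a random label from $\Sigma_y$. The expected fraction of satisfied edges is at least $1/(8D^5)>\eta$.

Thus a $1/10$-net contains a separating itemset in the first case of Fact 2, and contains none in the second. □

## 7 Conclusions

We determined the worst-case size of K-complete sets to be $n^{(1+o(1))n}$, for fixed $s$ and $K>1$ with $s(2K-1)<1$. Covers keep the guarantee on rules and need only $2^{O(n)}$ itemsets.

For bounded K, we showed that covers can be mined in randomized time polynomial in the table, in $1/(K-1)$, and in the size of the smallest K-cover. The level attained is $K^{1+\gamma}$, or $K^{3+2\gamma}$ if the size must be within a logarithmic factor of the optimum. With similarity in place of generalization, the corresponding task is NP-hard.

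These results are theoretical. The exponent in Theorem 2 is large, and we report no experiments. OPT itself is exponential in $n$ on some tables, and then so is our running time.

**Future Work:**

- Can level $K^{1+\gamma}$ and nearly minimum size be attained together in polynomial time, without the factor $2^{O(n)}$ of Corollary 1?
- Our algorithms return covers. Can a set satisfying the full definition of K-completeness, perhaps at a somewhat larger level, be found in time polynomial in the smallest one?
- What is the worst-case size of K-complete sets when $(1+s)/(2s)\le K<1/s$? Our lower bound does not reach this range.

## References

[AIS93] R. Agrawal, T. Imielinski, and A. Swami. Mining association rules between sets of items in large databases. In *Proc. ACM SIGMOD*, 1993.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

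[AMS12] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *Proc. STOC*, 2012. Theorem numbering as in arXiv:1111.0253.

[AS94] R. Agrawal and R. Srikant. Fast algorithms for mining association rules. In *Proc. VLDB*, 1994.

[AV94] D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *Proc. FOCS*, 1994.

[BBR03] J.-F. Boulicaut, A. Bykowski, and C. Rigotti. Free-sets: a condensed representation of Boolean data for the approximation of frequency queries. *Data Mining and Knowledge Discovery*, 7:5–22, 2003.

[BEG+03] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan, and K. Makino. An intersection inequality for discrete distributions and related generation problems. In *Proc. ICALP*, 2003.

[BGKM03] E. Boros, V. Gurvich, L. Khachiyan, and K. Makino. On maximal frequent and minimal infrequent sets in binary matrices. *Annals of Mathematics and Artificial Intelligence*, 39, 2003.

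[Chv79] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3), 1979.

[DGM22] K. Dutta, A. Ghosh, and S. Moran. Uniform brackets, containers, and combinatorial Macbeath regions. In *Proc. ITCS*, 2022.

[FF99] J. H. Friedman and N. I. Fisher. Bump hunting in high-dimensional data. *Statistics and Computing*, 9, 1999.

[FMMT96] T. Fukuda, Y. Morimoto, S. Morishita, and T. Tokuyama. Mining optimized association rules for numeric attributes. In *Proc. PODS*, 1996.

[GKK12] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *Proc. SODA*, 2012.

[Gne08] M. Gnewuch. Bracketing numbers for axis-parallel boxes and applications to geometric discrepancy. *J. Complexity*, 24, 2008.

[KK07] J. Kahn and G. Kalai. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing*, 16, 2007.

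[KKN11] M. Kaytoue, S. O. Kuznetsov, and A. Napoli. Revisiting numerical pattern mining with formal concept analysis. In *Proc. IJCAI*, 2011.

[PDZH04] J. Pei, G. Dong, W. Zou, and J. Han. Mining condensed frequent-pattern bases. *Knowledge and Information Systems*, 6, 2004.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 27(3), 1998.

[SA96] R. Srikant and R. Agrawal. Mining quantitative association rules in large relational tables. In *Proc. ACM SIGMOD*, pages 1–12, 1996.

[Suz26] K. Suzuki. Asymptotically optimal bracketing covers for anchored boxes with applications to star discrepancy. arXiv:2608.00899, 2026.

[Thi01] E. Thiémard. An algorithm to compute bounds for the star discrepancy. *J. Complexity*, 17, 2001.

[VV86] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[XHYC05] D. Xin, J. Han, X. Yan, and H. Cheng. Mining compressed frequent-pattern sets. In *Proc. VLDB*, 2005.
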